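# Sharp Cross-Ratio Trace Inequalities, an Attractor Dimension Law, and the 27/16 Invariant-Circle Threshold for Undamped Logit Best Response in Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F=T_1\circ T_2$ be the undamped two-step logit best response of a zero-sum matrix game with coupling $\kappa=\Delta_{\rm cr}(A)^2/(16\tau_1\tau_2)$. Eriksson showed that $F$ is a contraction for $\kappa<1$ and that matching pennies acquires a 2-cycle beyond $\kappa=1$. We ask how complicated the dynamics can be at a given $\kappa>1$ when the numbers of actions are unrestricted.

First, we prove that the singular values of the Fisher–Rao interaction operator satisfy $\sigma_1^2+\dots+\sigma_k^2\le\frac43\big(1-(k+1)^{-2}\big)\kappa$ at every strategy profile. The constant is sharp for every $k$.

Second, the supremum of the Hausdorff dimension of the global attractor of $F$, over all games of coupling at most $\kappa$, is $(1+o(1))\kappa$ as $\kappa\to\infty$.

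Third, there is a second universal threshold. No game with $\kappa<27/16$ has an invariant Jordan curve, while rock–paper–scissors has an attracting one just above $27/16$.

Fourth, for $\kappa\le1+10^{-4}$ every orbit of every game converges to a fixed point or a 2-cycle. Whether this holds up to $27/16$ is left open.

**Keywords:** zero-sum games, logit response, Fisher–Rao geometry, attractor dimension, tournaments, Neimark–Sacker bifurcation.

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$ with $m,n\ge2$, positive priors $p,q$ in the simplices $\Delta_m,\Delta_n$, and temperatures $\tau_1,\tau_2>0$. We call these data a *game*. Its logit responses are

$$T_1(y)_i\propto p_i\,e^{-(Ay)_i/\tau_1},\qquad T_2(x)_j\propto q_j\,e^{(A^\top x)_j/\tau_2}.$$

The quantal-response equilibrium (QRE) [13] is the unique pair with $x^*=T_1(y^*)$ and $y^*=T_2(x^*)$. Following Eriksson [3], put

$$\delta:=\Delta_{\rm cr}(A)=\max_{i,i',j,j'}|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|,\qquad \kappa:=\frac{\delta^2}{16\tau_1\tau_2}.$$

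We study $F=T_1\circ T_2$ through its global attractor and the extremal dimension of that set:

$$\mathcal A:=\bigcap_{t\ge0}F^t(\Delta_m),\qquad \mathcal D(\kappa):=\sup\{\dim_H\mathcal A:\ \text{games of any size with coupling}\le\kappa\}.$$

The set $\mathcal A$ is compact, lies in the interior of $\Delta_m$, satisfies $F(\mathcal A)=\mathcal A$, and attracts all orbits uniformly.

The general bounds that we know of concern convergence to a fixed point. Eriksson [3] proves contraction for $\kappa<1$ and shows that this threshold is sharp. Related criteria appear in [14, 20]. Beyond contraction, Umezuki [19] found invariant curves in the one-population logit map of rock–paper–scissors, and Galla and Farmer [4] observed high-dimensional attractors numerically for a related learning rule in random games. Networks with symmetric couplings have an energy function that forces period at most two [12], but zero-sum couplings are skew. This leaves four questions.

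1. **Spectral budget.** How many strong interaction modes can coexist at coupling $\kappa$?
2. **Dimension.** Is $\mathcal D(\kappa)$ finite, and how does it grow?
3. **Rotation.** At what coupling can an invariant circle first appear?
4. **Period two.** Can large games have longer cycles arbitrarily close to $\kappa=1$?

### Summary of Main Results

- **Theorem 2.3 (Trace Inequalities):** We find the sharp bound on $\sigma_1^2+\dots+\sigma_k^2$ for every $k$. The full sum is at most $4\kappa/3$. After removing a number of modes that depends only on $\varepsilon$, it is at most $(1+\varepsilon)\kappa$.
- **Theorem 3.1 (Dimension Law):** Every game has $\dim_H\mathcal A<4\kappa/3+1$, and $\mathcal D(\kappa)/\kappa\to1$.
- **Theorem 4.1 (Circle Threshold):** The infimum of the couplings at which $F$ has an invariant Jordan curve is exactly $27/16$.
- **Theorem 5.1 (Period-2 Window):** If $\kappa\le1+10^{-4}$, then $F^{2t}(x)$ converges for every $x$.

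The dynamical tools are classical. Volume contraction bounds dimension from above [2, 18] and excludes closed invariant curves [10, 17]. Unstable manifolds bound dimension from below [1], and invariant cones reduce it [11]. The new input is Theorem 2.3, which makes these tools independent of the number of actions and supplies the sharp constants.

## 2 Cross-Ratio Trace Inequalities

**Definition 2.1 (Interaction Operator at a Profile).** For $(x,y)\in\Delta_m\times\Delta_n$, let $D_x=\operatorname{diag}(x)$, $\Pi_x=I-\sqrt x\sqrt x^{\top}$, and

$$K(x,y):=(\tau_1\tau_2)^{-1/2}\,\Pi_xD_x^{1/2}AD_y^{1/2}\Pi_y .$$

Write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values, padded with zeros. At the QRE it is the operator $K_*$ of [3].

The operator $K(x,y)$ does not change if we add to $A_{ij}$ a term depending only on $i$ or only on $j$. Also $\|\Pi_xD_x^{1/2}a\|^2=\operatorname{Var}_x(a)$ for $a\in\mathbb R^m$.

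Let $c_{ii'}$ be the midpoint of the range of $j\mapsto A_{ij}-A_{i'j}$. For each column $j$, define

$$e^j_{ii'}:=A_{ij}-A_{i'j}-c_{ii'}.\qquad\text{Then}\quad e^j_{ii'}=-e^j_{i'i},\quad |e^j_{ii'}|\le\delta/2. \tag{1}$$

Each column thus defines a weighted tournament on the rows. The next lemma is a weighted form of the fact that transitive tournaments maximize the variance of scores [7]. Its last step is Plackett's argument for the mean range [16].

**Lemma 2.2 (Score Bound).** *Let $e$ be an antisymmetric matrix with $|e_{ii'}|\le\delta/2$, let $x\in\Delta_m$, and let $a=ex$. Then*

$$\sum_ix_ia_i^2\le\frac{\delta^2}{12}\Big(1-\sum_ix_i^3\Big).$$

*Proof.* Order the indices so that $a_1\le\dots\le a_m$, and put $\rho_i=\sum_{i'<i}x_{i'}-\sum_{i'>i}x_{i'}$. By antisymmetry,

$$\sum_ix_ia_i^2=\frac12\sum_{i,i'}x_ix_{i'}(a_i-a_{i'})e_{ii'}\le\frac\delta4\sum_{i,i'}x_ix_{i'}|a_i-a_{i'}|=\frac\delta2\sum_ix_ia_i\rho_i .$$

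Cut $[0,1]$ into consecutive intervals of lengths $x_i$. On the $i$-th interval, the function $2t-1$ has mean $\rho_i$ and variance $x_i^2/3$. Hence $\sum_ix_i\rho_i^2=\frac13(1-\sum_ix_i^3)$, and Cauchy–Schwarz finishes the proof. □

**Theorem 2.3 (Sharp Partial Traces and Spectral Tail).** *The bounds below hold for every game and every $(x,y)\in\Delta_m\times\Delta_n$.*

(a) ***Partial Traces.*** *For every integer $k\ge1$,*

$$\sum_{l=1}^k\sigma_l^2\le\frac43\Big(1-\frac1{(k+1)^2}\Big)\kappa. \tag{2}$$

*In particular, $\sigma_1^2\le\kappa$, $\ \sigma_1^2+\sigma_2^2\le\frac{32}{27}\kappa$, and $\sum_l\sigma_l^2\le\frac43\kappa$.*

(b) ***Sharpness.*** *Equality holds in (2) for the $(k+1)\times(k+1)$ staircase matrix $A_{ij}=\mathbf 1\{i\ge j\}$ at the uniform profile.*

(c) ***Spectral Tail.*** *For every integer $s\ge1$,*

$$\sum_{l>s^s}\sigma_l^2\le\Big(1+\frac6s\Big)^2\kappa. \tag{3}$$

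*Proof.* **(a)** We have $(e^jx)_i=A_{ij}-(A^\top x)_j-(cx)_i$. So in $K(x,y)$ we may replace $A$ by the matrix with columns $e^jx$. Dropping the two projections and applying Lemma 2.2 to each column gives

$$\|K(x,y)\|_F^2\le\frac1{\tau_1\tau_2}\sum_jy_j\sum_ix_i(e^jx)_i^2\le\frac{4\kappa}3\Big(1-\sum_ix_i^3\Big). \tag{4}$$

We now reduce to $k+1$ rows. Let the columns of $V$ be the top $\min(k,n)$ orthonormal right singular vectors of $K(x,y)$. Let $g_i$ be the $i$-th row of $(\tau_1\tau_2)^{-1/2}AD_y^{1/2}\Pi_yV$. For every $x'\in\Delta_m$,

$$\|K(x',y)V\|_F^2=\sum_ix_i'\|g_i\|^2-\Big\|\sum_ix_i'g_i\Big\|^2 .$$

Maximize $\sum_ix_i'\|g_i\|^2$ over $x'\in\Delta_m$ subject to $\sum_ix_i'g_i=\sum_ix_ig_i$. This linear program has at most $k+1$ equality constraints, so some optimizer $x'$ has at most $k+1$ nonzero entries. Since $x$ is feasible,

$$\sum_{l\le k}\sigma_l^2=\|K(x,y)V\|_F^2\le\|K(x',y)V\|_F^2\le\|K(x',y)\|_F^2 .$$

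Apply (4) at $(x',y)$ and use $\sum_i(x_i')^3\ge(k+1)^{-2}$.

**(b)** Put $N=k+1$. Two rows at distance $d$ differ by the indicator of $d$ columns, where $1\le d<N$. Hence $\delta=1$, and

$$\tau_1\tau_2\|K\|_F^2=\sum_{i<i'}x_ix_{i'}\operatorname{Var}_y(A_{i\cdot}-A_{i'\cdot})=\frac1{N^4}\sum_{d=1}^{N-1}d(N-d)^2=\frac{1-N^{-2}}{12}.$$

As $K$ has rank at most $k$, this is equality in (2).

**(c)** The case $\delta=0$ is trivial. Otherwise rescale $A,\tau_1,\tau_2$ together so that $\delta=1$. Draw rows $i_0,i_1,\dots,i_s$ independently from $x$, and set

$$R_{ij}:=\min_{1\le r\le s}e^j_{i\,i_r}\in[-\tfrac12,\tfrac12].$$

Fix $j$. For $r=0,\dots,s$, consider the event that $e^j_{i_ri_{r'}}>0$ for all $r'\ne r$. These $s+1$ events are equally likely, and they are disjoint by antisymmetry. Thus $\Pr(R_{i_0j}>0)\le1/(s+1)$.

The quantity $(R_{ij}+\frac14)^2$ is at most $\frac1{16}$ when $R_{ij}\le0$, and is always at most $\frac9{16}$. We can therefore fix $i_1,\dots,i_s$ so that

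$$\sum_{i,j}x_iy_j\big(R_{ij}+\tfrac14\big)^2\le\frac1{16}\Big(1+\frac8{s+1}\Big)\le\frac1{16}\Big(1+\frac4s\Big)^2 .$$

By (1),

$$A_{ij}-R_{ij}=A_{i_1j}+\max_{1\le r\le s}\big(e^j_{i_ri_1}+c_{i_ri_1}+c_{i\,i_r}\big).$$

Divide $[-\frac12,\frac12]$ into $s$ equal intervals and round each $e^j_{i_ri_1}$ to the midpoint of its interval. Call the resulting maximum $B_{ij}$. Rounding changes the maximum by at most $1/(2s)$, and $B$ has at most $s^s$ distinct columns. Hence

$$A_{ij}=\big(A_{i_1j}-\tfrac14\big)+B_{ij}+E_{ij},\qquad \Big(\sum_{i,j}x_iy_jE_{ij}^2\Big)^{1/2}\le\frac14\Big(1+\frac6s\Big).$$

The first term contributes nothing to $K$. The second contributes a matrix of rank at most $s^s$. The third contributes a matrix of squared Frobenius norm at most $(1+6/s)^2\kappa$. The Eckart–Young theorem gives (3). □

Part (a) also applies to the continuous-time flow of [3, Theorem 3.1], where mode $l$ is underdamped when $\sigma_l^2>(\tau_1-\tau_2)^2/(4\tau_1\tau_2)$. If $\tau_1\ne\tau_2$, there are at most $\delta^2/(3(\tau_1-\tau_2)^2)$ such modes.

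## 3 Fisher–Rao Volume Contraction and the Dimension Law

Define

$$\kappa_k:=\frac{3(k+1)^2}{4(k+2)},\qquad\text{so that}\quad\kappa_1=1,\quad\kappa_2=\frac{27}{16},\quad\kappa_3=\frac{12}5 .$$

For a linear map $M$ with singular values $s_1\ge s_2\ge\cdots$ and a real $d\in(k-1,k]$, let $\omega_d(M)=s_1\cdots s_{k-1}s_k^{\,d-k+1}$, and let $\omega_0=1$. This function is submultiplicative [18, Chapter V]. We use two published results.

- **Douady–Oesterlé [2].** Let $f$ be $C^1$ near a compact set $X\subset\mathbb R^N$ with $f(X)=X$. If $0<d\le N$ and $\sup_X\omega_d(Df)<1$, then $\dim_HX\le d$.
- **Unstable manifold theorem [5, §5].** Suppose that the derivative of a smooth map $f$ at a fixed point has exactly $d$ eigenvalues of modulus greater than one. Then arbitrarily small embedded $d$-discs $W$ through that point satisfy $W\subset f(W)$. The map need not be invertible.

**Theorem 3.1 (Attractor Dimension Law).**

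(a) ***Volume Thresholds.*** *If $\kappa<\kappa_k$, then $\dim_H\mathcal A<k$. In particular, every game has $\dim_H\mathcal A<4\kappa/3+1$. For $1\le\kappa<27/16$,*

$$\dim_H\mathcal A\le1+\frac{\log\kappa}{\log(27/16)}. \tag{5}$$

(b) ***Large Coupling.*** *For $\kappa\ge1$ and every integer $s\ge1$,*

$$\dim_H\mathcal A<(1+6/s)^2\kappa+s^s(1+\log\kappa)+1 .$$

(c) ***Lower Bounds.*** *We have $\mathcal D(\kappa)\ge1$ for $\kappa>1$, and $\mathcal D(\kappa)\ge2$ for $\kappa>27/16$. If a Hadamard matrix of order $n<\kappa$ exists, then $\mathcal D(\kappa)\ge n-2$.*

(d) ***Asymptotic Law.*** *$\mathcal D(\kappa)=(1+o(1))\,\kappa$ as $\kappa\to\infty$.*

*Proof.* Let $x$ be interior, $y=T_2(x)$ and $x'=F(x)$. The derivative of $T_2$ at $x$ is $\tau_2^{-1}D_y^{1/2}\Pi_yD_y^{1/2}A^\top$, and that of $T_1$ at $y$ is $-\tau_1^{-1}D_{x'}^{1/2}\Pi_{x'}D_{x'}^{1/2}A$. Represent a tangent vector $\xi$ at $x$ by its Fisher–Rao coordinate $u=D_x^{-1/2}\xi$, and do the same at $x'$. Then $DF(x)$ becomes

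$$u\longmapsto-K(x',y)\,K(x,y)^\top u. \tag{6}$$

Put $\Omega_d:=\max_{x,y}\omega_d(K(x,y))^2$. The Fisher–Rao and Euclidean norms are uniformly equivalent on $\mathcal A$. So (6) and submultiplicativity give $\omega_d(DF^t)\le C\,\Omega_d^{\,t}$ on $\mathcal A$ in the Euclidean norm, with $C$ independent of $t$. Applying Douady–Oesterlé to a high iterate, in the affine hull of $\Delta_m$, gives

$$\Omega_d<1\ \Longrightarrow\ \dim_H\mathcal A\le d. \tag{7}$$

(For $d>m-1$ the conclusion is trivial.) For $d\in(k-1,k]$ we have $\Omega_d\le\Omega_{k-1}^{\,k-d}\,\Omega_k^{\,d-k+1}$. Thus $\Omega_k<1$ implies the strict bound $\dim_H\mathcal A<k$.

**(a)** By (2) and AM–GM, $\Omega_k\le(\kappa/\kappa_k)^k$. This proves the first claim. The second follows with $k=\lfloor4\kappa/3\rfloor+1$, because $\kappa_k>3k/4$. For $1<d\le2$, we have

$$\Omega_d\le\kappa^{2-d}\,(16\kappa/27)^{2(d-1)}=\kappa\,\big((16/27)^2\kappa\big)^{d-1}\le\kappa\,(16/27)^{d-1}$$

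whenever $\kappa\le27/16$. Now (7) gives (5).

**(b)** Let $r=s^s$ and $k>r$. Use $\sigma_l^2\le\kappa$ for $l\le r$, and $\sigma_l^2\le e^{\sigma_l^2-1}$ for $l>r$. By (3),

$$\Omega_k\le\exp\big(r\log\kappa+(1+6/s)^2\kappa-(k-r)\big).$$

Take the least integer $k$ that makes the exponent negative.

**(c)** By (6), the eigenvalues of $DF(x^*)$ are $-\sigma_l(K_*)^2$. A disc with $W\subset F(W)$ lies in $\mathcal A$. Hence

$$\dim_H\mathcal A\ge\#\{l:\sigma_l(K_*)>1\}.$$

Take uniform priors and an $n\times n$ matrix whose rows and columns sum to zero. The QRE is then uniform, and $K_*=A/(n\sqrt{\tau_1\tau_2})$. Matching pennies has $\sigma_1^2=\kappa$. Rock–paper–scissors has $\delta=3$ and $\sigma_1^2=\sigma_2^2=1/(3\tau_1\tau_2)=16\kappa/27$.

Given a Hadamard matrix $H$, take $A=\Pi H\Pi$ with $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and take $\tau_1\tau_2=1/\kappa$. Then $\delta\le4$, so the coupling is at most $\kappa$. The subspace $\{v:v\perp\mathbf 1,\ Hv\perp\mathbf 1\}$ has dimension at least $n-2$, and on it $\|K_*v\|^2=(\kappa/n)\|v\|^2$. So at least $n-2$ singular values exceed one.

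**(d)** In (b), take $s=\lfloor\log\kappa/(2\log\log\kappa)\rfloor$. For large $\kappa$ we have $s^s\le\sqrt\kappa$, and therefore

$$\mathcal D(\kappa)\le\kappa+O(\kappa\log\log\kappa/\log\kappa).$$

Paley [15] constructed Hadamard matrices of order $\ell+1$ for every prime $\ell\equiv3\pmod4$. By the prime number theorem in arithmetic progressions, the largest such order below $\kappa$ is $(1-o(1))\kappa$. Apply (c). □

## 4 The Invariant-Circle Threshold

We need two facts from dimension theory [6, Chapters VI and VII]. A compact metric space of Hausdorff dimension less than $k$ has topological dimension at most $k-1$. On such a space, every continuous map from a closed subset to $S^{k-1}$ extends to the whole space.

We also need the **Neimark–Sacker theorem** [8, §4.7; 9]. Consider a smooth family of planar maps

$$u\mapsto\Lambda(\mu)\,u\,\big(1-\gamma(\mu)|u|^2\big)+O(|u|^4),\qquad u\in\mathbb C .$$

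Suppose that $|\Lambda(0)|=1$, $\frac{d}{d\mu}|\Lambda|(0)>0$, $\Lambda(0)^j\ne1$ for $1\le j\le5$, and $\operatorname{Re}\gamma(0)>0$. Then, for small $\mu>0$, a fixed neighborhood of $0$ contains a unique invariant closed curve. This curve is a radial graph, depends continuously on $\mu$, shrinks to $0$ as $\mu\downarrow0$, and attracts all nonzero points near $0$.

Part (b) below is a two-temperature counterpart of the bifurcation in [19]. Part (a) shows that no game can produce a circle earlier.

**Theorem 4.1 (Sharp Threshold for Invariant Circles).**

(a) ***No Circles Below $27/16$.*** *If $k\ge2$ and $\kappa<\kappa_k$, then $\mathcal A$ contains no subset homeomorphic to $S^{k-1}$. In particular, if $\kappa<27/16$, no Jordan curve $\Gamma\subset\Delta_m$ satisfies $F^t(\Gamma)=\Gamma$ for any $t\ge1$.*

(b) ***Rock–Paper–Scissors.*** *Take*

$$A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}$$

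*with uniform priors and a fixed ratio $\tau_1/\tau_2$, and put $\lambda=16\kappa/27$. For all sufficiently small $\lambda-1>0$, the map $F$ has an attracting invariant Jordan curve. With a suitable orientation, its rotation number is*

$$\frac12-\Big(\frac{\sqrt{\tau_1\tau_2}}{3\pi(\tau_1+\tau_2)}+o(1)\Big)(\lambda-1)\qquad(\lambda\downarrow1). \tag{8}$$

*Every interval $(27/16,\,27/16+\varepsilon)$ contains couplings with irrational rotation number. For each sufficiently large $N$, it also contains a coupling with an orbit of exact period $N$.*

*Proof.* **(a)** We first show that $F$ is injective on $\mathcal A$. Let $J(y,y')=\sum_j(y_j-y_j')\log(y_j/y_j')$, which vanishes only for $y=y'$. Take $x,x'\in\mathcal A$ and write $x=T_1(w)$, $x'=T_1(w')$, $y=T_2(x)$, $y'=T_2(x')$. The logit formulas give

$$(x-x')^\top A(y-y')=\tau_2J(y,y'),\qquad(x-x')^\top A(w-w')=-\tau_1J(x,x').$$

If $F(x)=F(x')$, then $A(y-y')$ is a constant vector, so the first identity gives $y=y'$. Then $A^\top(x-x')$ is constant, and the second gives $x=x'$. By compactness, $F|_{\mathcal A}$ is a homeomorphism.

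Suppose that $\Gamma\subset\mathcal A$ and that $h:\Gamma\to S^{k-1}$ is a homeomorphism. By Theorem 3.1(a), $h$ extends continuously to $\mathcal A$. By Tietze's theorem and normalization, it extends to a neighborhood $U$ of $\mathcal A$. Choose $t$ with $F^t(\Delta_m)\subset U$.

The map $h\circ F^t:\Delta_m\to S^{k-1}$ is null-homotopic because $\Delta_m$ is convex. Its restriction to $(F|_{\mathcal A})^{-t}(\Gamma)$ is a homeomorphism onto $S^{k-1}$, which is not null-homotopic. This is a contradiction. The last claim follows because $F^t(\Gamma)=\Gamma$ implies $\Gamma\subset\mathcal A$.

**(b)** Let $\zeta=e^{2\pi\mathrm i/3}$, index the actions by $l=0,1,2$, and use the coordinate $z=\sum_lx_l\zeta^l$. The distribution with logits $\theta_l=2\operatorname{Re}(w\zeta^{-l})$ has coordinate

$$S(w)=\frac{\sum_l\zeta^le^{\theta_l}}{\sum_le^{\theta_l}}=w+\tfrac12\bar w^2-\tfrac12w|w|^2+O(|w|^4),$$

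and $S(\zeta w)=\zeta S(w)$. Put $a=1/(\sqrt3\,\tau_1)$ and $b=1/(\sqrt3\,\tau_2)$, so that $ab=\lambda$. Since $A_{ll'}=\frac2{\sqrt3}\operatorname{Im}\zeta^{l-l'}$, we have $F(z)=S\big({-\mathrm i}a\,S(-\mathrm ibz)\big)$. Expanding,

$$F(z)=-\lambda z+c_2\bar z^2+c_3z|z|^2+O(|z|^4),\qquad c_2=\frac{\lambda^2+\mathrm i\lambda b}2,\quad c_3=\frac{\lambda b^2+\lambda^3+\mathrm i\lambda^2b}2 .$$

The substitution $z=u+c_2\bar u^2/(\lambda+\lambda^2)$ commutes with multiplication by $\zeta$ and removes the quadratic term. In the new coordinate,

$$F(u)=-\lambda u\big(1-\gamma|u|^2\big)+O(|u|^4), \tag{9}$$

where $\gamma$ is smooth in $\lambda$. The symmetry excludes all other cubic terms.

At $\lambda=1$, the second iterate is $z-2(c_3+|c_2|^2)z|z|^2+O(|z|^4)$ in the old coordinate and $u-2\gamma u|u|^2+O(|u|^4)$ in the new one. A change of coordinates tangent to the identity preserves this leading nonlinear term. Therefore

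$$\gamma\big|_{\lambda=1}=c_3+|c_2|^2=\frac{3(1+b^2)+2\mathrm ib}4,\qquad b=\sqrt{\tau_1/\tau_2}.$$

The multiplier $-1$ of $F$ is resonant, so we apply the Neimark–Sacker theorem to $\zeta F$. Its multiplier $-\zeta$ is a primitive sixth root of unity. We obtain a unique invariant curve $\Gamma$ of $\zeta F$. Since $\zeta\Gamma$ is also invariant, $\zeta\Gamma=\Gamma$, and hence $F(\Gamma)=\Gamma$. The curve attracts under $F$ because $F^3=(\zeta F)^3$.

By (9), $|F(u)|/|u|=\lambda\big(1-\operatorname{Re}\gamma\,|u|^2+O(|u|^3)\big)$. This ratio is at least one at the preimage of the point of $\Gamma$ farthest from $0$, and at most one at the preimage of the nearest point. Hence, uniformly on $\Gamma$,

$$|u|^2=(1+o(1))\,(\lambda-1)/\operatorname{Re}\gamma .$$

Each step adds $\pi-\operatorname{Im}\gamma\,|u|^2+O(|u|^3)$ to $\arg u$. Substituting the value of $\gamma$ gives (8).

The rotation number is continuous in $\lambda$. On any interval $(1,1+\varepsilon')$ it therefore takes every value in some interval $(\frac12-\varepsilon'',\frac12)$. These values include irrationals and, for every large $N$, a reduced fraction with denominator $N$. A circle homeomorphism with such a rational rotation number has an orbit of exact period $N$. □

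## 5 A Universal Period-2 Window

Let $d_H(x,x')=\max_i\log(x_i/x_i')-\min_i\log(x_i/x_i')$ be Hilbert's projective metric. We use the estimate [3, Theorem 2.3(a)]

$$d_H(T_1(y),T_1(y'))\le\frac\delta{\tau_1}\tanh\frac{d_H(y,y')}4 \tag{10}$$

and its analogue for $T_2$. We have not optimized the constant in the next theorem. What matters is that it does not depend on the game.

**Theorem 5.1 (Period Two Near the First Threshold).** *If $\kappa\le1+10^{-4}$, then every orbit of $F$ converges to a fixed point or a 2-cycle.*

*Proof.* Let $x_t=F^t(x_0)$ and $y_t=T_2(x_t)$. By (10), both $\frac14d_H(x_t,x^*)$ and $\frac14d_H(y_t,y^*)$ satisfy $r_{t+1}\le1.0001\tanh r_t$ for $t\ge1$. Since $1.0001\tanh(0.02)<0.02$, both Hilbert distances are eventually at most $\theta:=0.08$. Discard the earlier times.

Set $u_t=D_{x^*}^{-1/2}(x_{t+2}-x_t)$. It suffices to prove that $\sum_t\|u_{2t}\|<\infty$.

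Integrating the derivative of $T_2$ gives $y_{t+2}-y_t=\tau_2^{-1}\bar CA^\top(x_{t+2}-x_t)$. Here $\bar C$ is an average of matrices $D_y-yy^\top$, with $y$ on the logit segment from $y_t$ to $y_{t+2}$. On this segment $d_H(y,y^*)\le\theta$, so $e^{-\theta}\le y_j/y_j^*\le e^\theta$. Because $\operatorname{Var}_y(f)=\min_c\sum_jy_j(f_j-c)^2$, the matrix $P_2=D_{y^*}^{-1/2}\bar CD_{y^*}^{-1/2}$ satisfies

$$e^{-\theta}\Pi_{y^*}\preceq P_2\preceq e^\theta\Pi_{y^*}.$$

The same argument for $T_1$ gives a matrix $P_1$, and $u_{t+1}=-P_1K_*P_2K_*^\top u_t$. Hence

$$\|u_{t+1}+K_*K_*^\top u_t\|\le\kappa(e^{2\theta}-1)\|u_t\|\le0.174\,\|u_t\|. \tag{11}$$

Let $\sigma_l$ now denote the singular values of $K_*$. If $\sigma_1^2\le0.8$, then $\|u_{t+1}\|\le0.974\|u_t\|$ and we are done. Otherwise (2) gives $\sigma_2^2<0.386$.

Write $u=(\alpha,u^\perp)$, where $\alpha$ is the component along the top left singular vector of $K_*$. Let $\mathcal C=\{u:\alpha\ge\|u^\perp\|\}$. If $u_t\in\mathcal C$, then $\|u_t\|\le\sqrt2\,\alpha_t$, and (11) gives

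$$-\alpha_{t+1}-\|u_{t+1}^\perp\|\ge(0.8-0.386-2\cdot0.174)\,\alpha_t\ge0 .$$

So $u_{t+1}\in-\mathcal C$. In the same way, $u_t\in-\mathcal C$ implies $u_{t+1}\in\mathcal C$. There are two cases.

- Some $u_t$ lies in $\mathcal C\cup-\mathcal C$. Then all later even-indexed terms lie in one of the two cones. Their components $\alpha_{2t}$ have one sign, have bounded partial sums by telescoping, and satisfy $\|u_{2t}\|\le\sqrt2|\alpha_{2t}|$.
- No $u_t$ lies in $\mathcal C\cup-\mathcal C$. Then $\|u_{t+1}\|\le\sqrt2\,\|u_{t+1}^\perp\|\le\sqrt2\,(0.386+0.174)\|u_t\|\le0.8\,\|u_t\|$.

In both cases $\sum_t\|u_{2t}\|<\infty$. □

## 6 Closed-Form Benchmark Table

Table 1 collects the extremal games. Its entries were derived above, and no numerical experiments are used.

**Table 1:** Spectra at the uniform profile.

| Game | $\Delta_{\rm cr}$ | Values of $\sigma_l^2/\kappa$ | Shows sharpness of |
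|---|---|---|---|
| Matching pennies | $4$ | $1$ | the threshold $\kappa=1$ |
| Rock–paper–scissors | $3$ | $16/27$, twice | the threshold $\kappa=27/16$ |
| Staircase of order $N$ | $1$ | sum equal to $\frac43(1-N^{-2})$ | inequality (2) |
| Hadamard of order $n$ | $\le4$ | at least $1/n$, for $l\le n-2$ | $\mathcal D(\kappa)\sim\kappa$ |

## 7 Discussion and Open Directions

The coupling $\kappa$ was introduced in [3] as a contraction constant. It is also, asymptotically, the largest dimension that the global attractor of undamped logit response can have, however many actions the players have. Two questions remain.

1. **The full period-2 range.** Let $\kappa_{\rm per}$ be the supremum of the couplings below which every orbit of every game converges to a fixed point or a 2-cycle. Theorems 4.1 and 5.1 give $1+10^{-4}\le\kappa_{\rm per}\le27/16$. Excluding circles does not exclude isolated longer cycles, so we have not proved that $\kappa_{\rm per}=27/16$.
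2. **Dimension of recurrent motion.** The lower bound in Theorem 3.1 comes from an unstable manifold, whose points need not be recurrent. Can the limit set of a single orbit have dimension proportional to $\kappa$?
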